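# Correlated Noise Perturbation and the Minimum Privacy Cost of SNR Guarantees in High-Dimensional Wireless Federated Learning with Smooth Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recent design for wireless federated learning (FL) minimizes the privacy loss while keeping a minimum signal-to-noise ratio (SNR) at every iteration. With independent noises, this loss grows with the sum of the required SNRs. This paper determines how far it can be reduced when the losses are smooth, gradients are clipped per data point, and the global model moves within known distance bounds. Privacy is measured by concentrated differential privacy under removal of a data point, in the worst case over such trajectories. We construct a causal scheme whose noise covariance comes from a cheapest resistor network. No unbiased scheme, linear or not, beats it by more than a factor that tends to one when the model dimension dominates the number of iterations and the privacy loss. The same holds for biased schemes at high SNR, and within a factor of four for convex losses. Under step bounds and a constant SNR requirement, an iteration that can turn a gradient by an angle $\phi\le\pi/2$ costs $\sin\phi$ times as much as the first. Learning rates of order $1/t$ therefore cost order $\ln T$ over $T$ iterations, instead of order $T$. We also find the sharp leading term for diffusive trajectories.**

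***Index Terms*—Federated learning, differential privacy, correlated noise, minimum SNR, lower bound.**

## I. Introduction

In federated learning (FL), users train a common model by exchanging updates with a server [1]. The updates depend on private data, so they are usually perturbed to obtain differential privacy (DP). Channel noise can supply part of the perturbation [2], and the noise variance can change across iterations [3].

Nguyen and Kim [4] combined these ideas with a quality-of-service requirement. They choose the noise variances and transmit power to optimize privacy, subject to an SNR of at least $\theta_t$ at iteration $t$. Since their noises are independent, the privacy loss is at least proportional to $\sum_t\theta_t$, however the variances are scheduled. We ask how much of this loss is forced by the SNR requirement itself.

For smooth losses, consecutive gradients are close, so their differences can be released cheaply. Private optimization exploits this through recursive gradient estimators [5]–[7]. Correlated noise is also used to release prefix sums [8], [9]. These works target optimization error or prefix-sum error rather than the least privacy loss at which every gradient can be delivered.

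On the converse side, correlated Gaussian noise is nearly optimal for general linear queries at high accuracy [10] and among unbiased mechanisms [11]. Those bounds leave constant or logarithmic gaps. Sharp high-dimensional results are given in [12], [13] for a single query and additive noise.

This paper solves the SNR-constrained problem for smooth losses with an asymptotically sharp constant. We first design the noise correlation through a resistor network problem. We then evaluate its optimum under step bounds and under diffusive bounds on the trajectory. Finally, we prove a matching high-dimensional converse for arbitrary unbiased schemes, and for biased schemes at high SNR. To our knowledge, the two evaluations and the sharp converse are new.

*Notation:* Bold letters are vectors and matrices. The $j$th entry of $\mathbf a$ is $\mathbf a(j)$, and $\mathbf e_t$ is the $t$th coordinate vector. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. We write $\mathrm{clip}(\mathbf a)$ for the projection of $\mathbf a$ onto the ball of radius $C$.

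## II. System Model and Algorithm

We fix one user and index by $t=1,\dots,T$ the iterations in which it is selected. Its data set $\mathcal D$ has $D$ slots. Each slot is empty or holds a data point, which we identify with its loss $f:\mathbb R^d\to\mathbb R$. Given the global model $\mathbf w_t$, the user computes

$$\mathbf g_t=\frac1D\sum_{f\in\mathcal D}\mathrm{clip}(\nabla f(\mathbf w_t)).\tag{1}$$

We use one local step and clip each data point separately, which guarantees the sensitivity $C/D$ used in [4].

**Assumption 1.** Each loss is $L$-smooth, i.e., its gradient is $L$-Lipschitz.

**Assumption 2.** The server may choose the models adaptively, subject to $\|\mathbf w_i-\mathbf w_j\|\le\Delta_{ij}$ for $i<j$. The bounds $\Delta_{ij}\in(0,\infty]$ are known in advance.

The user can check Assumption 2 before each transmission. A server that moves by $\eta_t$ times a clipped aggregate satisfies it with $\Delta_{t,t+1}=\eta_tC$.

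A *scheme* is any randomized procedure that gives the server estimates $\widehat{\mathbf g}_1,\dots,\widehat{\mathbf g}_T$. It may use coding, feedback, and arbitrary noise. It is *unbiased* if $\mathbb E[\widehat{\mathbf g}_t-\mathbf g_t]=\mathbf 0$ always holds. It meets the SNR requirements $\theta_t>0$ if, for every data set and server strategy,

$$\frac1d\,\mathbb E\|\widehat{\mathbf g}_t-\mathbf g_t\|^2\le\frac1{\theta_t},\quad\forall t.\tag{2}$$

For uncoded transmission with power $\rho$, artificial noise variance $\sigma_t^2$, and channel noise variance $\xi_t^2$, this is the constraint $\rho/(\sigma_t^2+\xi_t^2)\ge\theta_t$ of [4, (6c)].

Our scheme is Algorithm 1. In Step 4, the user transmits a combination of its current and past updates. In Step 6, the server undoes this combination. The estimation errors are thus correlated over time, although the link noises are independent.

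**Algorithm 1** Private FL link with correlated noise

*Require:* a $T\times T$ matrix $\mathbf Q\succ0$, variances $\sigma_t^2\ge0$ and $\xi_t^2>0$

1. Factor $\mathbf Q=\mathbf A^\top\mathbf A$ with $\mathbf A$ lower triangular.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;The user receives $\mathbf w_t$ and computes $\mathbf g_t$.
4. &emsp;It sends $\mathbf x_t=\sqrt{\sigma_t^2+\xi_t^2}\sum_{i\le t}A_{ti}\mathbf g_i+\mathbf z_t$, where $\mathbf z_t\sim\mathcal N(\mathbf 0,\sigma_t^2\mathbf I)$.
5. &emsp;The server receives $\mathbf y_t=\mathbf x_t+\mathbf n_t$, where $\mathbf n_t\sim\mathcal N(\mathbf 0,\xi_t^2\mathbf I)$.
6. &emsp;It solves $\sum_{i\le t}A_{ti}\widehat{\mathbf g}_i=\mathbf y_t/\sqrt{\sigma_t^2+\xi_t^2}$ for $\widehat{\mathbf g}_t$.
7. **end for**

## III. Joint Noise Variance and Correlation Optimization

In this section, we design $\mathbf Q$. We begin with the privacy measure.

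***Definition* 1.** Two data sets are neighbors if one is obtained from the other by emptying one slot.

***Definition* 2.** ([14]) A scheme satisfies $\tau$-zero-concentrated DP ($\tau$-zCDP) if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between the laws of the server's view is at most $\alpha\tau$.

A $\tau$-zCDP scheme is $(\tau+2\sqrt{\tau\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$. It is also $k^2\tau$-zCDP for data sets joined by $k$ neighbor steps [14]. The parameter $\tau$ plays the role of $1/(2\omega)$ in [4, Lemma 1].

Let $s_{ij}=\min\{2,L\Delta_{ij}/C\}$. We call vectors $\mathbf u_1,\dots,\mathbf u_T$ in a Euclidean space a *feasible path* if

$$\|\mathbf u_t\|\le1,\quad\|\mathbf u_i-\mathbf u_j\|\le s_{ij},\quad\forall t,\ \forall i<j.\tag{3}$$

Clipping is nonexpansive, so the vectors $\mathrm{clip}(\nabla f(\mathbf w_t))/C$ form a feasible path. Let $V(\mathbf Q)$ be the maximum of $\sum_{i,j}Q_{ij}\langle\mathbf u_i,\mathbf u_j\rangle$ over feasible paths.

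***Lemma* 1.** Under Assumptions 1 and 2, Algorithm 1 is unbiased and satisfies $\frac{C^2V(\mathbf Q)}{2D^2}$-zCDP. It meets (2) if and only if $\mathbf Q\succeq\theta_t\mathbf e_t\mathbf e_t^\top$ for all $t$.

The proof is in Appendix A. Independent noise corresponds to a diagonal $\mathbf Q$, for which (2) forces $V(\mathbf Q)\ge\sum_t\theta_t$. To do better, we consider

$$\begin{aligned}\Lambda=\min_{m_t\ge0,\ c_{ij}\ge0}\quad&\sum_tm_t+\sum_{i<j}c_{ij}s_{ij}^2,&&\text{(4a)}\\ \text{subject to}\quad&\mathbf Q=\sum_tm_t\mathbf e_t\mathbf e_t^\top+\sum_{i<j}c_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top,&&\text{(4b)}\\&\mathbf Q\succeq\theta_t\mathbf e_t\mathbf e_t^\top,\ \forall t.&&\text{(4c)}\end{aligned}$$

This convex problem designs a resistor network on the iterations. The conductance $m_t$ joins node $t$ to ground at unit price, and $c_{ij}$ joins two nodes at price $s_{ij}^2$. Constraint (4c) asks for an effective conductance of at least $\theta_t$ from node $t$ to ground.

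***Theorem* 1.** Under Assumptions 1 and 2, Algorithm 1 with an optimal $\mathbf Q$ from (4) is unbiased, meets (2), and satisfies $\tau^\star$-zCDP, where

$$\tau^\star=\frac{C^2\Lambda}{2D^2}.$$

Moreover,

$$\Lambda=\max\Big\{\sum_t\theta_t\,\mathbf u_t(t)^2:\ \mathbf u_1,\dots,\mathbf u_T\in\mathbb R^T\text{ is a feasible path}\Big\}.\tag{5}$$

The proof, in Appendix B, uses semidefinite duality as in [10], [11]. By (5), $\max_t\theta_t\le\Lambda\le\sum_t\theta_t$. The upper bound is attained exactly when $s_{ij}\ge\sqrt2$ for all pairs. In every other case, correlation strictly helps.

We now evaluate $\Lambda$ when only consecutive models are constrained. Write $s_t=s_{t,t+1}$, and define $\phi_t\in(0,\pi/2]$ by $2\sin(\phi_t/2)=\min\{s_t,\sqrt2\}$. For $1\le t<T$, let

$$\ell_t=\sqrt{\theta_t^2+\theta_{t+1}^2-2\theta_t\theta_{t+1}\cos2\phi_t},\qquad h_t=\frac{\theta_t+\theta_{t+1}+\ell_t}2,$$

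and let $a_t=\theta_t\cos\phi_t/h_t$ and $b_t=\theta_{t+1}\cos\phi_t/h_t$. Set $a_0=b_0=a_T=b_T=0$.

***Proposition* 1.** Suppose $\Delta_{ij}=\infty$ for $j>i+1$, and

$$\frac{1-a_{t-1}}{1-a_{t-1}b_{t-1}}+\frac{1-b_t}{1-a_tb_t}\ge1,\quad t=1,\dots,T.\tag{6}$$

Then

$$\Lambda=\frac12\Big(\theta_1+\sum_{t<T}\ell_t+\theta_T\Big),\tag{7}$$

and it is optimal in (4) to transmit multiples of $\mathbf g_1$ and $\mathbf g_{t+1}-a_t\mathbf g_t$. Condition (6) holds if $\{\theta_t\}$ is geometric and $\{s_t\}$ is constant. It also holds for arbitrary $\{s_t\}$ if $\theta_t\equiv\theta$, in which case

$$\Lambda=\theta\Big(1+\sum_{t<T}\sin\phi_t\Big),\qquad a_t=\frac{\cos\phi_t}{1+\sin\phi_t}.\tag{8}$$

The proof is in Appendix C. Geometrically, we plot each $\theta_t$ at polar angle $2\sum_{i<t}\phi_i$. Then (7) is half the length of the closed polygon through the origin and these points. For $T=2$, (5) and (7) reduce to Helstrom's formula for distinguishing two pure quantum states [15]. The resulting recursion has the form of the estimator in [5], [6], and Proposition 1 identifies its optimal coefficients.

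For learning rates $\eta_t=\eta/(t+t_0)$, as in [4, Theorem 1], and $\Delta_{t,t+1}=\eta_tC$, formula (8) gives

$$\Lambda=\theta L\eta\ln T+O(1),\quad T\to\infty,$$

whereas independent noise requires $\theta T$.

Problem (4) has no per-iteration power cap, so we record the power it uses. Let $\rho_tC^2$ be the squared norm of the signal in Step 4. Since $\{\mathbf g_t/C\}$ is a feasible path, $\sum_t\rho_t/(\sigma_t^2+\xi_t^2)\le\Lambda$. In the case (8), the first term is at most $\theta$, and Appendix C bounds term $t+1$ by $2\theta\sin\phi_t$. If every $\phi_t\le\pi/6$, the scheme therefore respects any power cap under which independent noise is feasible.

A model driven mainly by accumulating noise moves diffusively, as reflected by the term $tM_0$ in [4, Theorem 1]. Such distance bounds lower the cost further.

***Proposition* 2.** Suppose $\theta_t\equiv\theta$ and $L\Delta_{ij}/C=s\sqrt{j-i}$, where $0<s\le1/2$ and $T\ge s^{-2}$. Then

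$$\Lambda=\frac{\theta Ts^2}{\pi^2}\Big(\ln\frac1{s^2}+O(1)\Big)^2,\tag{9}$$

with an absolute implied constant. Stationary noise with spectral density proportional to $1/(s^2+2|\sin(\omega/2)|)$ meets (2) and has $V(\mathbf Q)$ of the form (9).

The proof is in Appendix D. The constant $1/\pi^2$ also appears in continual counting [8]. There, a data point affects one increment, while here it may affect all of them.

## IV. Converse Analysis

We now show that leaving the class of linear Gaussian schemes gains almost nothing in high dimension. The hard losses hide a random rotation of the maximizing path in (5). The following lemma limits what a private output can reveal about this rotation. It is an information inequality of the type used in [16].

***Lemma* 2.** Let $d'=d-2T>0$, and let $\mathbf O$ be uniform over the $(d-T)\times T$ matrices with orthonormal columns. For every fixed $\mathbf B$,

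$$\mathbb E\,e^{\langle\mathbf B,\mathbf O\rangle}\le e^{\|\mathbf B\|^2/(2d')}.\tag{10}$$

Suppose $\mathbf X$ is square integrable, and its law given $\mathbf O$ always has Kullback–Leibler divergence at most $I$ from one fixed law. Then

$$\mathbb E\langle\mathbf X,\mathbf O\rangle\le\sqrt{2I\,\mathbb E\|\mathbf X\|^2/d'}.\tag{11}$$

To treat convex and nonconvex losses together, fix $\mu\in[-L,L)$ and define

$$\chi=\frac{L-\mu}{2L},\qquad\bar\tau=\chi^2\tau^\star,\qquad\tau_k=\bar\tau\,\frac{d-2T}{d+2k^2\bar\tau}.$$

***Theorem* 2.** Let $d>2T$. There is a fixed trajectory satisfying Assumption 2 with the following property. Consider any scheme that meets (2) along it for all data sets of quadratic losses with Hessian eigenvalues in $[\mu,L]$. The scheme may know the trajectory in advance and use unlimited power.

(i) If the scheme is unbiased and $\tau$-zCDP, then $\tau\ge\tau_1$.

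(ii) Let $0<\gamma<1/2$, and suppose $\bar\tau\le\gamma^2d/2$ and $\chi^2C^2\Lambda\ge dT^2/\gamma^6$. If the scheme is $\tau$-zCDP, biased or not, then

$$\tau\ge\bar\tau\Big(1-\frac{2T}d\Big)\Big(\frac{1-2\gamma}{1+2\gamma}\Big)^2.$$

(iii) If the scheme is unbiased and $(\epsilon,\delta)$-DP, then $\delta\ge e^{-k\epsilon}/(kdT)$ for every integer $1\le k\le D$ with $k^2\tau_k\ge k\epsilon+2$.

The proofs of Lemma 2 and Theorem 2 are in Appendix E. Part (ii) uses a tracing argument in the spirit of [17], and part (iii) uses group privacy as in [18].

Taking $\mu=-L$ gives $\chi=1$. Hence, the infimum $\tau_{\min}$ of the zCDP parameter over all unbiased schemes meeting (2) under Assumptions 1 and 2 satisfies

$$\frac{d-2T}{d+2\tau^\star}\,\tau^\star\le\tau_{\min}\le\tau^\star.\tag{12}$$

If the losses are promised to be convex or $\mu$-strongly convex, the lower bound loses at most the factor $(1-\mu/L)^2/4$, with $\mu=0$ in the convex case. We do not determine the sharp constant for these classes.

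Part (iii) addresses the objective $\delta$ of [4]. Fix $\epsilon>0$ and $\mu=-L$. Suppose that $\tau^\star\ln d\to0$, $d\tau^\star\to\infty$, $T/d\to0$, and $D\ge2\epsilon/\tau^\star$. For any fixed $\gamma\in(0,1)$, the choice $k=\lceil(1+\gamma)\epsilon/\tau^\star\rceil$ is eventually allowed. Every unbiased scheme then has $\ln(1/\delta)\le(1+o(1))\epsilon^2/\tau^\star$. Algorithm 1 achieves $\ln(1/\delta)=(\epsilon-\tau^\star)^2/(4\tau^\star)$, so its exponent is asymptotically within a factor of four of the best.

## V. Numerical Evaluation

We evaluate (8) for $T=1000$, a constant step bound $s_t=s$, and $\theta C^2/(2D^2)=0.01$. The last column of Table I converts $\tau^\star$ to $\epsilon$ at $\delta=10^{-3}$.

**Table I:** Privacy cost of the same SNR guarantee.

| $s$ | $a_t$ | $\Lambda/\theta$ | $\epsilon$ |
|---|---|---|---|
| $\ge\sqrt2$ | 0 | 1000 | 26.62 |
| 0.5 | 0.590 | 484.6 | 16.42 |
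| 0.1 | 0.905 | 100.8 | 6.28 |
| 0.01 | 0.990 | 10.99 | 1.85 |

Independent noise gives the first row for every $s$. For $d=10^6$, (12) shows that no unbiased scheme lowers the zCDP parameter of any row by more than $0.21\%$. This comparison holds the SNR fixed. Positively correlated errors average out more slowly than independent ones, so we do not claim equal final learning errors.

## VI. Conclusion

We studied the privacy cost of a per-iteration SNR guarantee for smooth losses with per-point clipping and bounded model movement. In high dimension, the worst-case zCDP cost among unbiased schemes is asymptotically the price of a cheapest resistor network, scaled by $C^2/(2D^2)$. For a constant SNR requirement, step bounds give the sine law (8), and diffusive bounds give (9). The sharp constants for convex losses, for biased schemes at low SNR, and for a single pair $(\epsilon,\delta)$ are not settled here.

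## Appendix A: Proof of Lemma 1

Across iterations, each coordinate of $\widehat{\mathbf g}_t-\mathbf g_t$ is $\mathbf A^{-1}$ applied to a standard Gaussian vector. It has mean zero and covariance $\mathbf Q^{-1}$, whatever the server does. Thus (2) says $[\mathbf Q^{-1}]_{tt}\le1/\theta_t$, which is equivalent to $\mathbf Q\succeq\theta_t\mathbf e_t\mathbf e_t^\top$.

For privacy, we bound the loss along each transcript, as in [19]. Condition on all randomness outside this link, so that $\mathbf w_t$ is a function of $\mathbf y_1,\dots,\mathbf y_{t-1}$. Let $p$ and $p'$ be the densities of the normalized received vectors under two neighbors. Their conditional factors are Gaussian with identity covariance and means $\mathbf m_t$ and $\mathbf m'_t$. If $\{\mathbf u_t\}$ is the feasible path of the removed data point, then for every transcript

$$\sum_t\|\mathbf m_t-\mathbf m_t'\|^2=\frac{C^2}{D^2}\sum_t\Big\|\sum_{i\le t}A_{ti}\mathbf u_i\Big\|^2\le\frac{C^2V(\mathbf Q)}{D^2}.$$

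Completing squares gives

$$p^\alpha(p')^{1-\alpha}=\widetilde p\,\exp\Big(\frac{\alpha(\alpha-1)}2\sum_t\|\mathbf m_t-\mathbf m'_t\|^2\Big),$$

where $\widetilde p$ is the probability density with conditional means $\alpha\mathbf m_t+(1-\alpha)\mathbf m'_t$. Integrating proves the claim. ∎

## Appendix B: Proof of Theorem 1

Problem (4) is strictly feasible, and its minimum is attained because all prices are positive. Averaging (4c) over $t$ gives $\mathbf Q\succ0$. For every feasible path,

$$\sum_{i,j}Q_{ij}\langle\mathbf u_i,\mathbf u_j\rangle=\sum_tm_t\|\mathbf u_t\|^2+\sum_{i<j}c_{ij}\|\mathbf u_i-\mathbf u_j\|^2.$$

An optimal $\mathbf Q$ therefore has $V(\mathbf Q)\le\Lambda$, and Lemma 1 gives the first claim.

By Slater's theorem, $\Lambda$ is the maximum of $\sum_t\theta_t[\mathbf M_t]_{tt}$ over matrices $\mathbf M_t\succeq0$ whose sum $\mathbf M$ satisfies $M_{ii}\le1$ and $M_{ii}+M_{jj}-2M_{ij}\le s_{ij}^2$. A feasible path in $\mathbb R^T$ gives such matrices through $[\mathbf M_t]_{ij}=\mathbf u_i(t)\mathbf u_j(t)$.

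Conversely, given $\{\mathbf M_t\}$, set $\mathbf u_i(t)=[\mathbf M_t]_{it}/\sqrt{[\mathbf M_t]_{tt}}$, or zero if the denominator vanishes. By Cauchy–Schwarz, the matrix $(\mathbf u_i(t)\mathbf u_j(t))_{i,j}$ is at most $\mathbf M_t$ in the semidefinite order. The Gram matrix of the path is thus at most $\mathbf M$, so the path is feasible. Since $\mathbf u_t(t)^2=[\mathbf M_t]_{tt}$, (5) follows. ∎

## Appendix C: Proof of Proposition 1

We exhibit solutions of (4) and (5) with equal values. Fix $t<T$, drop the index, and write $x=\theta_t$ and $y=\theta_{t+1}$. Since $h\ge\max\{x,y\}$, we have $0\le a,b<1$. The identity $h(h-\ell)=xy\cos^2\phi$ and the definitions give

$$1-ab=\ell/h,\qquad a+b=(1+ab)\cos\phi,\qquad ya=xb.$$

Define

$$p=\frac{1-b^2}{1-a^2b^2}=\frac{1-b\cos\phi}{1-ab},\qquad q=\frac{1-a^2}{1-a^2b^2}=\frac{1-a\cos\phi}{1-ab}.$$

Substitution yields

$$p+b^2q=a^2p+q=1,\qquad ap+bq=\cos\phi,\qquad xp+yq=h.\tag{13}$$

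*Upper bound.* Define $\mathbf Q$ by

$$\mathbf v^\top\mathbf Q\mathbf v=\theta_1\mathbf v(1)^2+\sum_{t<T}\frac{\theta_{t+1}}{1-a_tb_t}\big(\mathbf v(t+1)-a_t\mathbf v(t)\big)^2.$$

This is the inverse covariance of a Gauss–Markov sequence. Its variances are $1/\theta_t$ by induction, because $a^2/x+(1-ab)/y=1/y$. Hence (4c) holds.

Expanding the squares gives (4b) with $c_{t,t+1}=\theta_{t+1}a_t/(1-a_tb_t)$ and all other $c_{ij}=0$. The ratio $m_t/\theta_t$ equals the left side of (6) minus one, so $m_t\ge0$. We have $s_t^2=2-2\cos\phi_t$ whenever $c_{t,t+1}\ne0$. The objective is therefore $\theta_1$ plus, for each $t<T$,

$$\frac{y(1+a^2-2a\cos\phi)}{1-ab}=yq(1-ab)=yq-x(1-p)=h-x.\tag{14}$$

The total $\theta_1+\sum_{t<T}(h_t-\theta_t)$ equals (7).

*Lower bound.* Set $p_T=q_0=1$ and $\lambda_t=p_t+q_{t-1}-1$. Since $p\ge(1-b)/(1-ab)$ and $q\ge(1-a)/(1-ab)$, condition (6) gives $\lambda_t\ge0$. Define a path in $\mathbb R^T$ by $\mathbf u_j(j)=\sqrt{\lambda_j}$ and

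$$\mathbf u_{t+1}(j)=a_t\mathbf u_t(j)\ \ (j\le t),\qquad\mathbf u_t(j)=b_t\mathbf u_{t+1}(j)\ \ (j>t).$$

Forward and backward induction with (13) show that

$$\sum_{j\le t}\mathbf u_t(j)^2=p_t,\qquad\sum_{j>t}\mathbf u_{t+1}(j)^2=q_t.$$

By (13) again, $\|\mathbf u_t\|=1$ and $\langle\mathbf u_t,\mathbf u_{t+1}\rangle=\cos\phi_t$. The path is feasible, and its value in (5) is

$$\sum_t\theta_t\lambda_t=\theta_1+\sum_{t<T}(\theta_tp_t+\theta_{t+1}q_t-\theta_t)=\theta_1+\sum_{t<T}(h_t-\theta_t).$$

*Special cases.* Condition (6) always holds at $t=1$ and $t=T$. For geometric $\{\theta_t\}$ and constant $\{s_t\}$, the remaining conditions read $(1-a)(1-b)\ge0$. For constant $\theta_t$, we have $\ell_t=2\theta\sin\phi_t$ and $a_t=b_t$, so each fraction in (6) is at least $1/2$. This proves (8).

For the power bound in this last case, the triangle and Cauchy–Schwarz inequalities give

$$\|\mathbf g_{t+1}-a\mathbf g_t\|^2/C^2\le(1-a+as_t)^2\le(1+a)(1+a^2-2a\cos\phi).$$

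Multiplying by $\theta/(1-a^2)$ and using (14) gives at most $2\theta\sin\phi$. ∎

## Appendix D: Proof of Proposition 2

Write $R=s^{-2}$, so that $4\le R\le T$.

*Lower bound.* Let $k_0=\lceil T/R\rceil\le2T/R$. For $0\le k<T$, put $k'=\min\{k,T-k\}$. Set $x_k=s/(2\sin(\pi k/T))$ if $k'\ge k_0$, and $x_k=0$ otherwise. The nonzero values satisfy $sT/(2\pi k')\le x_k\le sT/(4k')$. Define the real vectors

$$\mathbf u_t(j)=\frac1T\sum_kx_ke^{2\pi\mathrm ik(t-j)/T}.$$

Parseval's identity gives $\|\mathbf u_t\|^2=\frac1T\sum_kx_k^2\le s^2T/(4k_0)\le1$, and

$$\|\mathbf u_{t+l}-\mathbf u_t\|^2=\frac4T\sum_kx_k^2\sin^2\frac{\pi kl}T\le\frac{s^2}T\sum_k\Big|\sum_{r=0}^{l-1}e^{2\pi\mathrm ikr/T}\Big|^2=s^2l.$$

The path is feasible, and

$$\mathbf u_t(t)\ge\frac s\pi\sum_{k_0\le k<T/2}\frac1k\ge\frac s\pi\ln\frac R4.$$

Now (5) gives the lower bound in (9).

*Upper bound.* Let $P(\omega)=s^2+2|\sin(\omega/2)|$. Splitting the integral at $|\omega|=s^2$ gives

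$$G:=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{P(\omega)}\le\frac{1+\ln(4R)}\pi.$$

Let $\mathbf Q^{-1}$ be the $T\times T$ covariance matrix of the stationary sequence with spectral density $1/(\theta GP)$. Its diagonal is $1/\theta$, so $\mathbf Q\succeq\theta\mathbf e_t\mathbf e_t^\top$. Applying this inequality to coordinate $t$ of a path and summing over $t$ shows, by (5), that $\Lambda\le V(\mathbf Q)$.

For a finitely supported sequence $v$ on $\mathbb Z$ with Fourier transform $\widehat v$, the Fourier series of $|\sin(\omega/2)|$ gives

$$\mathcal E(v):=\frac1{2\pi}\int_{-\pi}^\pi P|\widehat v|^2=s^2\sum_t|v_t|^2+\sum_{l\ge1}\frac4{\pi(4l^2-1)}\sum_t|v_{t+l}-v_t|^2.$$

Let $\mathbf v=(v_1,\dots,v_T)^\top$. Cauchy–Schwarz in frequency gives $(\mathbf z^\top\mathbf v)^2\le\theta G\,(\mathbf z^\top\mathbf Q^{-1}\mathbf z)\,\mathcal E(v)$ for every $\mathbf z$. Taking $\mathbf z=\mathbf Q\mathbf v$ yields

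$$\mathbf v^\top\mathbf Q\mathbf v\le\theta G\,\mathcal E(v).\tag{15}$$

Given a feasible path, let $[t]$ be the point of $\{1,\dots,T\}$ nearest to $t\in\mathbb Z$. Extend the path by $\widetilde{\mathbf u}_t=\psi_t\mathbf u_{[t]}$, where $\psi_t=\max\{0,1-|t-[t]|/R\}$. Then $\sum_t\|\widetilde{\mathbf u}_t\|^2\le3T$, and

$$\sum_t\|\mathbf u_{[t+l]}-\mathbf u_{[t]}\|^2\le\frac1R\sum_t([t+l]-[t])\le\frac{lT}R.$$

Since $\psi$ is $(1/R)$-Lipschitz with total variation two, $\sum_t(\psi_{t+l}-\psi_t)^2\le2l^2/R$. For $l\le R$, Minkowski's inequality gives

$$\sum_t\|\widetilde{\mathbf u}_{t+l}-\widetilde{\mathbf u}_t\|^2\le\frac{lT}R\Big(1+\sqrt{2l/T}\Big)^2\le\frac{lT}R\Big(1+5\sqrt{l/R}\Big).$$

For $l>R$, the same sum is at most $12T$. The sum of $\mathcal E$ over the coordinates of $\widetilde{\mathbf u}$ is therefore at most $\frac T{\pi R}(\ln R+O(1))$. By (15), $V(\mathbf Q)\le\frac{\theta T}{\pi^2R}(\ln R+O(1))^2$. ∎

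## Appendix E: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* A coordinate of a uniform unit vector in $\mathbb R^n$ is symmetric and has $2k$th moment at most $(2k-1)!!/n^k$. Its moment generating function is thus at most $e^{\lambda^2/(2n)}$. Given the earlier columns, each column of $\mathbf O$ is uniform on the unit sphere of a subspace of dimension at least $d'$. Iterated conditioning proves (10).

Let $\Psi=\lambda\langle\mathbf X,\mathbf O\rangle-\lambda^2\|\mathbf X\|^2/(2d')$. If $\mathbf X$ is drawn from the fixed law independently of $\mathbf O$, then $\mathbb Ee^{\Psi}\le1$ by (10). The Donsker–Varadhan inequality gives $\mathbb E\Psi\le I$ under the true joint law. Optimizing over $\lambda>0$ proves (11). ∎

*Proof of Theorem 2.* Let $\{\mathbf u_t\}$ attain (5). Split each vector as $\mathbf w=(\mathbf w',\mathbf w'')\in\mathbb R^T\times\mathbb R^{d-T}$. The trajectory $\mathbf w_t=(C/L)(\mathbf u_t,\mathbf 0)$ satisfies Assumption 2. With $\mathbf O$ as in Lemma 2, define

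$$f_{\mathbf O}(\mathbf w)=\frac{L+\mu}4\|\mathbf w\|^2+\frac{L-\mu}2\langle\mathbf w'',\mathbf O\mathbf w'\rangle.$$

Its Hessian eigenvalues lie in $[\mu,L]$. Its gradient at $\mathbf w_t$ has norm at most $L\|\mathbf w_t\|\le C$, so clipping is inactive. The second block of this gradient is $\chi C\,\mathbf O\mathbf u_t$.

Put $\beta=\chi C/D$, so that $\beta^2\Lambda=2\bar\tau$, and define

$$\mathbf X=\sum_t\theta_t\mathbf u_t(t)\,\widehat{\mathbf g}_t''\,\mathbf e_t^\top,\qquad\mathbf H=\sum_t\theta_t\mathbf u_t(t)\,\mathbf u_t\mathbf e_t^\top.$$

Then $\langle\mathbf O\mathbf H,\mathbf O\rangle=\operatorname{tr}\mathbf H=\Lambda$ and $\|\mathbf H\|^2\le\Lambda\max_t\theta_t\le\Lambda^2$.

Suppose the data set holds $k$ copies of each of $f_{\mathbf O_1},\dots,f_{\mathbf O_J}$, with independent $\mathbf O_j$, and is otherwise empty. Let $\mathbf W=\sum_j\mathbf O_j$. By (2),

$$\mathbf X=k\beta\,\mathbf W\mathbf H+\mathbf N,\qquad\mathbb E\|\mathbf N\|^2\le\sum_t\theta_t^2\mathbf u_t(t)^2\frac d{\theta_t}=d\Lambda.\tag{16}$$

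If the scheme is unbiased, $\mathbf N$ has mean zero given the data. For $J=1$, this gives

$$\mathbb E\langle\mathbf X,\mathbf O\rangle=k\beta\Lambda,\qquad\mathbb E\|\mathbf X\|^2\le\Lambda(d+2k^2\bar\tau).\tag{17}$$

(i) Take $k=J=1$. Letting $\alpha\downarrow1$ in Definition 2 shows that (11) applies with $I=\tau$, using the law under the empty data set. Substituting (17) gives $2\bar\tau\le2\tau(d+2\bar\tau)/d'$, which is the claim.

(ii) Let $r=\sqrt{2\bar\tau/d}$. The assumptions say $T/(\gamma^3D)\le r\le\gamma$. Choose $k=\lceil\gamma/r\rceil$ and $J=\lfloor D/k\rfloor$. Then $\gamma\le kr\le2\gamma$ and $D/k\ge T/(2\gamma^4)>1$, so $J\ge T/(4\gamma^4)$.

The $\mathbf O_j$ are independent and centered. Hence $\mathbb E\langle\mathbf W\mathbf H,\mathbf W\rangle=J\Lambda$ and $\mathbb E\|\mathbf W\|^2=JT$. Since $\beta\Lambda=r\sqrt{d\Lambda}$, (16) and Cauchy–Schwarz give

$$\frac1J\sum_j\mathbb E\langle\mathbf X,\mathbf O_j\rangle\ge\sqrt{d\Lambda}\Big(kr-\sqrt{T/J}\Big)\ge\sqrt{d\Lambda}\,kr(1-2\gamma).\tag{18}$$

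Next, let $\mathbf X_j=\mathbf X-k\beta(\mathbf W-\mathbf O_j)\mathbf H$. Then $\mathbb E\langle\mathbf X_j,\mathbf O_j\rangle=\mathbb E\langle\mathbf X,\mathbf O_j\rangle$, and $(\mathbb E\|\mathbf X_j\|^2)^{1/2}\le\sqrt{d\Lambda}(1+2\gamma)$ by (16). Condition on the other matrices, and compare with the data set in which the $k$ copies of $f_{\mathbf O_j}$ are removed. By group privacy, (11) applies with $I=k^2\tau$. Averaging with Jensen's inequality gives

$$\mathbb E\langle\mathbf X,\mathbf O_j\rangle\le k\sqrt{2\tau/d'}\,\sqrt{d\Lambda}\,(1+2\gamma).$$

Together with (18), this yields $r(1-2\gamma)\le\sqrt{2\tau/d'}(1+2\gamma)$, which is the claim.

(iii) Take $J=1$ and let $Z=\max\{0,\langle\mathbf X,\mathbf O\rangle\}/\|\mathbf X\|$, with $Z=0$ if $\mathbf X=\mathbf 0$. Then $Z^2\le T$. If the output were generated from the empty data set, (10) would give $\Pr[Z^2>v]\le e^{-d'v/2}$. Applying the $(\epsilon,\delta)$-DP inequality $k$ times for each $\mathbf O$ and averaging gives, under the true law,

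$$\Pr[Z^2>v]\le\min\{1,e^{k\epsilon-d'v/2}\}+ke^{k\epsilon}\delta.$$

Integrating over $v\in[0,T]$ yields $\mathbb EZ^2\le2(k\epsilon+1)/d'+Tke^{k\epsilon}\delta$. On the other hand, (17) and Cauchy–Schwarz give $\mathbb EZ^2\ge2k^2\tau_k/d'$. If $k^2\tau_k\ge k\epsilon+2$, then $Tke^{k\epsilon}\delta\ge2/d'$, and the claim follows. ∎
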